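# Dimension-Free Low-Precision Langevin Dynamics on a Randomly Rotated Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision Stochastic Gradient Langevin Dynamics (SGLD) works with 8-bit weights on models with millions of parameters, yet its error bounds grow polynomially with the dimension $d$. We show that one random rotation of the quantization grid, drawn before training, removes this growth. For every smooth target satisfying a log-Sobolev inequality, the small-stepsize form of variance-corrected SGLD on the rotated grid reaches 2-Wasserstein error $O(\kappa^{3/2}\Delta)$. Here $\kappa$ is the condition number, and the quantization gap $\Delta$ need only be inverse polylogarithmic in $d$. Consequently, at a fixed level of gradient noise, accuracy $\varepsilon$ takes $\log_2(1/\varepsilon)+O(\log\kappa+\log\log(d/\varepsilon))$ bits per weight, overflow included. Without the rotation, every gradient-based sampler needs $\Omega(\log d)$ bits. Every optimizer needs $\Omega(\log d)$ bits even with it.

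## 1 Introduction

Storing weights in a few bits lowers the cost of training. The saving is especially valuable in Bayesian learning, where many posterior samples must be kept. Zhang, Wilson and De Sa (2022) introduced low-precision SGLD, together with a variance-corrected quantizer that needs no full-precision copy of the weights. They found that 8 bits are enough for deep networks, and argued that sampling tolerates quantization better than optimization does.

Existing theory explains only part of this. A typical point of $\mathbb R^d$ is at distance about $\Delta\sqrt d$ from a grid with gap $\Delta$, and the known error bounds carry at least this factor $\sqrt d$. They therefore ask for $\Omega(\log d)$ bits per weight, the same order that optimization needs. Must the precision of a sampler grow with the model in this way?

In this paper we show that it need not. We write the weights as $\theta=\theta_0+\Delta Rz$, where $\theta_0$ is the random initialization, $R$ is a random rotation, and only the integer vector $z$ is trained. The rotation is drawn once and reused at every step, so the iterates come to depend on it. Our main task is to prove that they learn too little about $R$ for this to matter. Our contributions are the following.

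- We prove a Wasserstein bound $O(\kappa^{3/2}\Delta)$ for SGLD with low-precision gradient accumulators on a rotated grid. The bound is independent of the dimension. It allows stochastic and quantized gradients, and it needs neither convexity nor a Lipschitz Hessian.
- We deduce that $O(\log\log d)$ bits per weight suffice for constant accuracy, and that a single draw of the grid gives accurate posterior averages with high probability.
- We show that samplers on axis-aligned grids, and optimizers on arbitrarily rotated grids, need $\Omega(\log d)$ bits. The precision required for sampling and for optimization thus differs exponentially in its dependence on dimension.

## 2 Related Work

The closest work is Zhang et al. (2022), whose update rule we use. For $m$-strongly convex, $M$-smooth energies with $\Psi$-Lipschitz Hessian, they obtain the accuracy floor $\min(\Psi\Delta^2d/4m,\ M\Delta\sqrt d/2m)$ with full-precision accumulators. With variance-corrected low-precision accumulators they report a floor of order $\sqrt\Delta$, with dimension-dependent constants. Wang et al. (2024) treat Hamiltonian dynamics and non-log-concave targets, again with bounds at least polynomial in $d$.

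The same transition probabilities appear in Markov chain approximations of diffusions (Kushner & Dupuis, 2001) and in the lattice random walks of Duffield et al. (2025) and Mensch et al. (2026). Those two papers prove weak-error and mean-squared-error bounds with target-dependent constants. Ding et al. (2021) study single-coordinate Langevin updates in full precision.

Earlier dimension-free bounds rely on extra structure or on a weaker metric. Examples are the $\ell_1$ gradient conditions of Li & De Sa (2019) for low-precision SGD, and the Langevin bias bounds of Durmus & Eberle (2021) and Chen et al. (2024). Random rotations are a standard device for quantizing a given vector or a trained network (Suresh et al., 2017; Chee et al., 2023; Ashkboos et al., 2024). In our setting the quantized vector is produced by a long computation that already uses the rotation.

Our proof borrows several ideas:

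- controlling reused randomness through mutual information (Russo & Zou, 2016; Xu & Raginsky, 2017);
- Brascamp–Lieb inequalities on spheres and rotation groups (Carlen et al., 2004; Barthe et al., 2011);
- replacing a process by a Markov process with the same marginals (Gyöngy, 1986);
- the walk on spheres (Muller, 1956);
- coupling by an added drift (Arnaudon et al., 2006).

## 3 Preliminaries

### 3.1 Stochastic Gradient Langevin Dynamics

The target is a probability density $\pi=e^{-U}$ on $\mathbb R^d$, with $d\ge3$. SGLD (Welling & Teh, 2011) with stepsize $\alpha$ repeatedly adds $-\alpha\nabla\tilde U(\theta)$ and Gaussian noise of variance $2\alpha$ to the weights, where $\nabla\tilde U$ is a stochastic gradient. We make three assumptions.

**(A1)** $\nabla U$ is $M$-Lipschitz.

**(A2)** For some $0<m\le M$, the target satisfies $\|\mathbf E_\pi\theta\|^2\le d/m$ and the log-Sobolev inequality
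$$\mathrm{KL}(\mu\|\pi)\le\frac1{2m}\int\|\nabla\log(\mu/\pi)\|^2d\mu .$$

**(A3)** Given $\theta$ and a unit vector $r$, we can draw a fresh estimate $g$ of $\langle r,\nabla U(\theta)\rangle$ whose error $\xi$ satisfies $\mathbf Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

We write $\kappa=M/m$. The log-Sobolev inequality holds for $m$-strongly convex energies and, with a smaller constant, for their bounded perturbations. The condition on the mean can always be met by decreasing $m$. Stochastically rounding $g$ with gap $\Delta_G$ preserves (A3) and adds $\Delta_G^2/4$ to $\sigma^2$.

### 3.2 Variance-Corrected Quantization

A $W$-bit fixed point weight is $\Delta$ times an integer in $[-2^{W-1},2^{W-1}-1]$. The quantizer of Zhang et al. (2022) draws the next weight from this grid so as to match the mean and variance of the SGLD update. For a gradient coordinate with $|g|\le2/\Delta$, it moves the weight by $\pm\Delta$ with probability
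$$\frac{\alpha}{\Delta^2}\Big(1\mp\frac{\Delta g}2\Big)+O(\alpha^2).$$
As $\alpha\to0$, the weights move one at a time. Each move picks a uniform coordinate and takes the sign $\pm$ with probability $\frac12(1\mp\Delta g/2)$. We simulate these moves directly and skip the idle iterations.

## 4 Low-Precision SGLD on Random Grids

We first show that axis-aligned grids force a dimension-dependent error. We then remove this error by a rotation, and finally show that rotation does not help optimization. The letters $c,C$ denote positive universal constants.

The lower bounds use the class $\mathcal U$ of energies with $\frac12I\preceq\nabla^2U\preceq\frac32I$ and $\|\mathbf E_\pi\theta\|^2\le2d$. These energies satisfy (A1) and (A2) with $\kappa=3$.

### 4.1 Axis-Aligned Grids

**Theorem 1.** *Let $\Delta\le c$. Consider any algorithm that sees $\nabla U$ at all points of $\theta_0+\Delta\mathbb Z^d$ and outputs a square-integrable $\hat\theta\in\mathbb R^d$. The law of $\theta_0$ must not depend on $U$.*

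*(a) If $\theta_0$ is deterministic, some $U\in\mathcal U$ gives $|\mathbf Ef(\hat\theta)-\mathbf E_\pi f|\ge c\Delta\sqrt d$ for the 1-Lipschitz function $f(\theta)=d^{-1/2}\sum_i\theta_i$.*

*(b) If $\theta_0$ is random, some $U\in\mathcal U$ gives $W_2(\mathrm{Law}(\hat\theta),\pi)\ge c\Delta^2\sqrt d$.*

Constant accuracy therefore takes at least $\frac14\log_2d-O(1)$ fractional bits, even with a random offset, exact gradients and unlimited computation. No better update rule can avoid this. The grid has to change.

### 4.2 Randomly Rotated Grids

> **Algorithm 1: Rotated Variance-Corrected SGLD.**
>
> **Given:** gap $\Delta$, word length $W$, recording probability $p$.
>
> Draw $R=(r_1,\dots,r_d)$ from Haar measure on $SO(d)$ and, independently, $\theta_0\sim\mathcal N(0,I/(2M))$. Set $z=0\in\mathbb Z^d$. The current weights are $\theta=\theta_0+\Delta Rz$.
>
> **Repeat:** with probability $p$, record the current weights. Otherwise make one move:
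> 1. Draw $i$ uniformly from $\{1,\dots,d\}$, and draw an estimate $g$ of $\langle r_i,\nabla U(\theta)\rangle$.
> 2. Draw $s=\pm1$ with probability $\frac12\big(1\mp\mathrm{clip}(\Delta g/2,-1,1)\big)$.
> 3. If $z_i+s$ overflows $W$ bits, replace $s$ by $-s$. Set $z_i\leftarrow z_i+s$.
>
> **Output:** the recorded samples $\theta^{(1)},\theta^{(2)},\dots$

**Theorem 2.** *Assume (A1)–(A3), and run Algorithm 1 with $p=c_0m\Delta^2/d$ for a suitable universal constant $c_0$. Let $n\ge\log\frac{\kappa d}{M\Delta^2}$ be an integer, and suppose that*
$$\Delta\le c\min\Big\{\frac1{\kappa^3n^2\sqrt M},\ \frac1{\sigma\sqrt n}\Big\},\qquad 2^W\Delta\ge\frac{C\kappa^2n^2}{\sqrt M}.$$
*Then*
$$W_2\big(\mathrm{Law}(\theta^{(n)}),\pi\big)\le C\kappa^{3/2}\Delta .$$
*More generally, for every event $A$ determined by $(R,\theta_0)$ with $\mathbf P(A)\ge e^{-n}$,*
$$W_2\big(\mathrm{Law}(\theta^{(n)}\mid A),\pi\big)\le C\kappa^{3/2}\Delta+C\sqrt{\frac{\kappa\log(1/\mathbf P(A))}{md}}.\tag{1}$$

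The distance is the ordinary Euclidean one on $\mathbb R^d$. Thus the error of the whole weight vector is comparable to the rounding error of a single weight.

**Corollary 1.** *Let $\varepsilon\in(0,1)$ and $\bar\sigma=1+\sigma/\sqrt M$. Algorithm 1 reaches $\sqrt m\,W_2\le\varepsilon$ with*
$$W=\log_2\frac{\kappa^5\bar\sigma}{\varepsilon}+4\log_2\log\frac{\kappa d\bar\sigma}{\varepsilon}+O(1)$$
*bits per weight and $\tilde O(\kappa^7\bar\sigma^2d/\varepsilon^2)$ expected moves.*

*Proof.* Take $n=\lceil C\log(\kappa d\bar\sigma/\varepsilon)\rceil$ and $\sqrt M\Delta=c\varepsilon/(\kappa^3n^2\bar\sigma)$. The expected number of moves is at most $n/p$. ∎

In $d$ and $\varepsilon$, the number of moves matches the standard iteration bound for full-precision SGLD (Dalalyan & Karagulyan, 2019). Each move uses only one directional derivative.

The first bound in Theorem 2 averages over the grid. Some averaging is unavoidable in $W_2$, since a typical posterior sample is far from any one grid. Bayesian model averaging, however, needs only expectations, and for these one grid is enough.

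**Corollary 2.** *In the setting of Theorem 2, fix a 1-Lipschitz $f$ and $\delta\in[e^{-n},1/2]$. With probability at least $1-2\delta$ over $(R,\theta_0)$,*
$$\big|\mathbf E[f(\theta^{(n)})\mid R,\theta_0]-\mathbf E_\pi f\big|\le C\kappa^{3/2}\Delta+C\sqrt{\frac{\kappa\log(1/\delta)}{md}}.$$

*Proof.* Let $A$ be the event that the signed difference exceeds the right side. Since $W_1\le W_2$, having $\mathbf P(A)\ge\delta$ would contradict (1). Apply the same argument to $-f$. ∎

Independent runs on that grid then estimate $\mathbf E_\pi f$ with this bias, to be compared with the bias $\Delta\sqrt d$ in Theorem 1(a).

The idea of the proof is as follows. For a given rotation we prove only a dimension-dependent estimate, namely that the iterate is within KL divergence $O(\kappa M\Delta^2d)$ of $\pi$. Because $\pi$ does not depend on $R$, this also bounds the information that the iterate holds about $R$. That information is shared among $d$ columns, and the next move uses a random one. Given the current iterate, the direction of the next move is therefore within KL divergence $O(\kappa M\Delta^2)$ of uniform on the sphere. The factor $d$ has cancelled, and such moves can be coupled closely with Brownian motion.

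### 4.3 Comparison with Optimization

**Theorem 3.** *Let $\Delta\le1$, and let $(R,\theta_0)$ have any law that does not depend on $U$. Consider any algorithm that sees $U$ and $\nabla U$ at all points of $\theta_0+\Delta R\mathbb Z^d$, with $U$ not necessarily normalized, and outputs $\hat\theta\in\mathbb R^d$. Some $U\in\mathcal U$, with minimizer $\theta^*$, gives*
$$\mathbf E\|\hat\theta-\theta^*\|\ge c\Delta\sqrt d .$$

Zhang et al. (2022) compare the two tasks by viewing optimization error as the Wasserstein distance to a point mass. In that comparison, on the same random grid and the same class of energies, sampling has error $O(\Delta)$ and optimization has error $\Omega(\Delta\sqrt d)$. Constant accuracy takes $O(\log\log d)$ bits for sampling and at least $\frac12\log_2d-O(1)$ bits for optimization.

## 5 Conclusion

One random rotation makes the quantization error of variance-corrected SGLD independent of the dimension. Neither a random offset nor a better update rule achieves this, and optimization has no analogous guarantee.

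The result has several limitations.

- The bit count covers the trained state $z$. The pair $(R,\theta_0)$ is real-valued, though frozen, independent of the data and shared by all samples. For generalized linear models it can be absorbed into the features once. For large networks one would want a fast structured rotation, which our proof does not cover.
- Gradient noise is assumed sub-Gaussian, which is stronger than bounded variance.
- The conditions on $\Delta$ and $W$ depend on the run length $n$.
- We do not claim that the rate in $\Delta$, the powers of $\kappa$ or the $\log\log d$ term are optimal, and we report no experiments.

## A Proof of Theorem 1

Fix a 1-periodic $C^1$ function $\psi_1$ that vanishes on $[\frac12,1]$, has $|\psi_1'|\le\frac12$, and has mean $c_1>0$. Let $\psi(t)=\Delta\psi_1(t/\Delta)$.

Suppose a one-dimensional energy has derivative $t-\phi(t)$, where $\phi$ is $\Delta$-periodic with mean $t_0\in[-1,1]$. Its density is proportional to $e^{-(t-t_0)^2/2}$ times a positive $\Delta$-periodic function. Every Fourier coefficient of that function is bounded in modulus by the constant one. Integrating term by term shows that the first two moments are $t_0$ and $1+t_0^2$, up to $O(e^{-1/\Delta^2})$.

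**(a)** Take $\partial_iU^\pm(x)=x_i\mp\psi(x_i-\theta_{0,i})$. Both energies lie in $\mathcal U$, and their gradients agree on the grid. Their means of $f$ differ by at least $c_1\Delta\sqrt d$.

**(b)** For $s\in\{\pm1\}^d$, take
$$\partial_iU_s^\pm(x)=x_i-s_i\big(\psi(x_i)\pm\psi(x_i+\Delta/2)\big).$$
These energies lie in $\mathcal U$. In each coordinate, the two $\psi$ terms are constant on the grid and at most one is nonzero. For uniform $s$, the algorithm's input therefore has the same law in the two families. Hence $Q=\mathbf E_s\mathbf E\|\hat\theta\|^2$ is the same in both.

Up to $O(de^{-1/\Delta^2})$, the targets have second moment $d(1+4c_1^2\Delta^2)$ in the $+$ family and $d$ in the $-$ family. If every error were at most $\varepsilon$, the square roots of both second moments would be within $\varepsilon$ of $\sqrt Q$. This forces $\varepsilon\ge c\Delta^2\sqrt d$. ∎

## B Proof of Theorem 2

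### B.1 Notation and Known Results

Rescale so that $M=1$ and $m=1/\kappa$. Put
$$\alpha=\frac{\Delta^2}{2d},\qquad \ell=\log\frac1{\mathbf P(A)},\qquad L=C_1\kappa^2n^2,\qquad a_*=\Delta L .$$
Then $p=2c_0\alpha/\kappa$, $\ \kappa d/\Delta^2\le e^n$ and $\ell\le n$.

We choose $c_0$ in B.5 and B.6, then $C_1$ in B.4, and then the constants in the hypothesis of the theorem. We may therefore assume that $\kappa a_*$ and $1/n$ are as small as needed, that $\Delta^2\sigma^2\le1/(120n)$, and that $2^{W-1}\Delta\ge4L$. A random variable inside KL stands for its law. Unif is the uniform law on the unit sphere, and $\mathbf E_A$ is expectation given $A$.

We use the following results. For (F1) and (F2), see Otto & Villani (2000) and Bakry et al. (2014); the two cap estimates in (F2) are classical.

**(F1)** The log-Sobolev inequality implies the Poincaré inequality with constant $\kappa$, and $W_2^2(\mu,\pi)\le2\kappa\,\mathrm{KL}(\mu\|\pi)$. It gives $\pi(f>\mathbf E_\pi f+t)\le e^{-t^2/(2\kappa)}$ for 1-Lipschitz $f$. For the Langevin semigroup it gives $\|P_tf\|_{L^q(\pi)}\le\|f\|_{L^2(\pi)}$ with $q=1+e^{2t/\kappa}$.

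**(F2)** On the sphere, $W_2^2(\nu,\mathrm{Unif})\le\frac2{d-2}\mathrm{KL}(\nu\|\mathrm{Unif})$ and $\mathrm{Unif}(|h_1|>t)\le2e^{-dt^2/2}$. A cap of Euclidean radius $t$ has measure at least $(1+2/t)^{-d}$.

**(F3)** (Barthe et al., 2011, Proposition 9.) For Haar $R$ and functions $f_i\ge0$,
$$\mathbf E\prod_if_i(r_i)^{1/2}\le\prod_i\big(\mathbf Ef_i(r_i)\big)^{1/2}.$$

**(F4)** (Pinelis, 1994, Theorem 4.1.) For martingale differences $\xi_k$ in a Hilbert space and $q\ge2$,
$$\Big\|\max_k\Big\|\sum_{l\le k}\xi_l\Big\|\Big\|_{L^q}\le Cq\Big\|\max_k\|\xi_k\|\Big\|_{L^q}+C\sqrt q\,\Big\|\Big(\sum_k\mathbf E[\|\xi_k\|^2\mid\text{past}]\Big)^{1/2}\Big\|_{L^q}.$$

**(F5)** (Girsanov.) Let $dY=(-\nabla U(Y)+v_t)dt+\sqrt2\,dB$ with $v$ adapted, and let $Z$ solve the same equation with $v=0$. Conditionally on the initial data, $\mathrm{KL}(Y_t\|Z_t)\le\frac14\mathbf E\int_0^t\|v_s\|^2ds$. If $\|v\|\le\rho$, then $\mathbf P(Y_t\in\cdot)\le e^{\rho^2t/4}\,\mathbf P(Z_t\in\cdot)^{1/2}$.

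The Poincaré inequality and integration by parts give, for unit vectors $r$,
$$\mathbf E_\pi\|x\|^2\le2\kappa d,\quad \|\nabla U(x)\|\le\|x\|+\sqrt{2\kappa d},\quad \mathbf E_\pi\langle r,\nabla U\rangle^2\le1,\quad\mathbf E_\pi\langle r,\nabla U\rangle^4\le3.\tag{2}$$
The density $\gamma$ of $\mathcal N(0,I/2)$ satisfies
$$\gamma\le e^{4\kappa d}\pi,\qquad \Delta^d\sum_{z\in\mathbb Z^d}\gamma(x+\Delta Rz)\le(1+\Delta^2)^d.\tag{3}$$
The second bound is Poisson summation. For the first, average $U(x)\le U(y)+\langle\nabla U(y),x-y\rangle+\|x\|^2+\|y\|^2$ over $y\sim\pi$, and use $\mathbf E_\pi U\le-\mathbf E_\pi\log\gamma=-\log\gamma(0)+\mathbf E_\pi\|y\|^2$. We also use that a ball of radius $t\sqrt d$ has volume at most $(5t)^d$.

Let $\theta_k$ be the weights after $k$ moves, so that $\theta_{k+1}=\theta_k+\Delta w_k$ with $w_k=s_kr_{i_k}$. By (3), the density of $\theta_k$ given $R$ is at most $(2/\Delta)^d$. We have $\theta^{(j)}=\theta_{N_j}$, where $N_0=0$. The increments of $N_j$ are independent of the chain and of each other, and equal $k\ge0$ with probability $p(1-p)^k$.

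Let $\mathcal F_k$ be generated by $R,\theta_0,\dots,\theta_k$. Define the ideal and actual sign biases
$$a_k=\tfrac\Delta2R^\top\nabla U(\theta_k),\qquad b_{k,i}=-\mathbf E[s_k\mid\mathcal F_k,\ i_k=i].$$
Then
$$\Delta\,\mathbf E[w_k\mid\mathcal F_k]=-\alpha\nabla U(\theta_k)+\tfrac{2\alpha}\Delta R(a_k-b_k).\tag{4}$$

### B.2 The Direction of a Move

**Lemma 1.** *Let $R$ have any law on $SO(d)$. Let $i$ be uniform and independent of $R$, and let $s$ be a sign with $\mathbf E[s\mid R,i]=-b_i$. Then*
$$d\,W_2^2\big(\mathrm{Law}(sr_i),\mathrm{Unif}\big)\le\frac6d\Big(2\,\mathrm{KL}(R\|\mathrm{Haar})+\mathbf E\|b\|^2\Big).$$

*Proof.* Let $f_l$ be the density of $r_l$ relative to Unif. The variational formula for KL, applied to $\frac12\sum_l\log f_l(r_l)$, and (F3) give
$$\sum_l\mathrm{KL}(r_l\|\mathrm{Unif})\le2\,\mathrm{KL}(R\|\mathrm{Haar}).$$

Let $\nu$ be the law of $sr_i$, and let $\nu_0$ be its law when $s$ is replaced by an independent fair sign. The density of $\nu_0$ is even, and $\nu$ and $\nu_0$ agree on even functions. Hence
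$$\mathrm{KL}(\nu\|\mathrm{Unif})=\mathrm{KL}(\nu\|\nu_0)+\mathrm{KL}(\nu_0\|\mathrm{Unif}).$$
The first term is at most $\mathbf E\|b\|^2/d$ by data processing. The second is at most $\frac2d\mathrm{KL}(R\|\mathrm{Haar})$ by convexity. Now apply (F2). ∎

### B.3 Coupling with a Diffusion

Consider a Markov chain $X_{k+1}=X_k+\Delta w_k$ whose direction, given $X_k=x$, has a law $\nu_{k,x}$ on the sphere. Its drift error is
$$\mathrm{err}_k(x)=\nabla U(x)+\frac\Delta\alpha\int w\,d\nu_{k,x}(w).$$

Let $B$ be a Brownian motion. Put $T_0=0$, and let $T_{k+1}$ be the first time after $T_k$ at which $\sqrt2\|B_t-B_{T_k}\|=\Delta$. Write $\tau_k=T_{k+1}-T_k$ and $\omega_k=\sqrt2(B_{T_{k+1}}-B_{T_k})/\Delta$.

By rotation invariance and the strong Markov property, all the $\tau_k$ and $\omega_k$ are independent, and $\omega_k\sim\mathrm{Unif}$. The mean exit time of the ball is $\alpha$ from its center and at most $\alpha$ from any other point. Kac's moment formula therefore gives
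$$\mathbf E\tau_k=\alpha,\qquad\mathbf E\tau_k^q\le q!\,\alpha^q,\qquad\mathbf Ee^{\tau_k/(2\alpha)}\le2.\tag{5}$$

Given $X_k$ and $\omega_k$, draw $w_k$ from a measurably chosen optimal coupling of $\nu_{k,X_k}$ and Unif. The resulting chain is independent of the times $\tau_k$.

Fix $\beta\in\{0,1\}$ and a starting point $Y_0$. Put $D_k=X_k-Y_{T_k}$, and on $[T_k,T_{k+1}]$ let
$$dY_t=(-\nabla U(X_k)+\beta D_k)\,dt+\sqrt2\,dB_t .$$
Then
$$D_{k+1}=(1-\beta\tau_k)D_k+\Delta(w_k-\omega_k)+\tau_k\nabla U(X_k).\tag{6}$$
The process $Y$ has the form in (F5), and on this interval
$$\|Y_t-X_k\|\le\|D_k\|+\Delta+(t-T_k)\big(\|\nabla U(X_k)\|+\beta\|D_k\|\big),\qquad\|v_t\|\le\|Y_t-X_k\|+\beta\|D_k\|.\tag{7}$$

### B.4 Clipping and Overflow

For a unit vector $h$, let $\chi(h,x)=\max(|\langle h,x\rangle|,|\langle h,\nabla U(x)\rangle|)$. This is 1-Lipschitz in $x$. Let $\zeta$ be the first $k$ with $\max_i\chi(r_i,\theta_k)>L$.

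If $k<\zeta$, then $\Delta|z_i|\le2L$ for all $i$, so the next move cannot overflow. Also $|a_{k,i}|\le a_*/2\le1/2$, so (A3) gives
$$|a_{k,i}-b_{k,i}|\le\int_{1/2}^\infty2e^{-2t^2/(\Delta\sigma)^2}dt\le e^{-60n}\qquad(k<\zeta).\tag{8}$$

**Lemma 2.** $\mathbf P(\zeta\le N_n)\le e^{-20n}$.

*Proof.* Constants in this proof may depend on $c_0$ but not on $C_1$. Let $K=\lceil100n/p\rceil$. Then $K\le e^{2n}$ and $K\alpha\le C\kappa n$, and a binomial Chernoff bound gives $\mathbf P(N_n>K)\le e^{-60n}$. We will reveal an approximation of one column of $R$ and show that the chain still behaves like a diffusion that ignores it.

*Step 1: the exact diffusion.* Let $Z$ be the Langevin diffusion started from $\gamma$, and let $h\sim\mathrm{Unif}$ be independent of it. By (3), the law of $Z_t$ is at most $e^{4\kappa d}\pi$. By (F1) and (2), both $\|Z_t\|$ and $\|\nabla U(Z_t)\|$ are at most $C\kappa\sqrt{d+\Lambda}$, except with probability $e^{-\Lambda}$.

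By (F2), projecting a fixed vector on $h$ multiplies its norm by at most $\min(1,\sqrt{2\Lambda/d})$, except with probability $2e^{-\Lambda}$. Therefore, for all $t\ge0$ and $\Lambda\ge1$,
$$\mathbf P\big(\chi(h,Z_t)>C\kappa\sqrt\Lambda\big)\le5e^{-\Lambda}.\tag{9}$$

*Step 2: revealing one column.* Fix $i$. Given the whole run, draw $h$ uniformly from the cap of radius $1/(4\sqrt d)$ around $r_i$. Then $(h,\theta_0)\sim\mathrm{Unif}\otimes\gamma$.

Before time $\zeta$, both $\|\theta_k\|$ and $\|\nabla U(\theta_k)\|$ are at most $L\sqrt d$. At time $\zeta\ge1$ they are at most $2L\sqrt d$. So for $k\ge1$,
$$\{\zeta=k,\ \chi(r_i,\theta_k)>L\}\subset\{\zeta\ge k,\ \chi(h,\theta_k)>L/2\}.\tag{10}$$

Relative to Haar $\otimes$ Unif $\otimes$ Lebesgue, the density of $(R,h,\theta_k)$ is at most $(18\sqrt d/\Delta)^d$. Let $f_k(h,x)$ be the density of $(h,\theta_k)$ restricted to $\{k<\zeta\}$. Call $(h,x)$ *rare* at time $k$ if $f_k(h,x)<e^{-60n}(5L)^{-d}$. Since $f_k$ is supported on $\|x\|\le L\sqrt d$, the rare states have $f_k$-mass at most $e^{-60n}$.

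At any other state, the conditional density of $R$ is at most $e^{60n}(90L\sqrt d/\Delta)^d\le e^{Cnd}$, where we used $L\le1/\Delta$. Let $\nu_{k,h,x}$ be the law of $w_k$ given $h$, $\theta_k=x$ and $k<\zeta$. At states that are not rare, Lemma 1, (4) and (8) give
$$d\,W_2^2(\nu_{k,h,x},\mathrm{Unif})\le Cn,\qquad\|\mathrm{err}_k\|\le e^{-58n}.\tag{11}$$

*Step 3: a Markov chain with the same marginals.* Start from $(h,X_0)\sim\mathrm{Unif}\otimes\gamma$. At time $k$ and position $x$, stop with probability $\mathbf P(\zeta=k\mid h,\theta_k=x,\zeta\ge k)$. Otherwise move according to $\nu_{k,h,x}$. By induction, the law of $(h,X_k)$ on the event of reaching time $k$ equals the law of $(h,\theta_k)$ on $\{\zeta\ge k\}$.

Now also stop at rare states, which alters the first $K$ moves with probability at most $Ke^{-60n}$. Stop in any case at time $K$, and call the stopping index $k^*$. For $1\le k\le K$, let $G_k=\{k\le k^*,\ \chi(h,X_k)>L/2\}$. By (10),
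$$\mathbf P\big(\zeta=k,\ \chi(r_i,\theta_k)>L\big)\le\mathbf P(G_k)+Ke^{-60n}.\tag{12}$$

Apply B.3 with $\beta=0$ and $Y_0=X_0$, up to time $T_{k^*+1}$. The chain moves only from states with $\|\nabla U\|\le L\sqrt d$. By (5), (6) and (11), each increment of $D_{k\wedge k^*}$ has

- conditional mean of norm at most $\alpha e^{-58n}$;
- conditional second moment at most $Cn\alpha$;
- norm at most $\Delta(2+\tau_k/\alpha)$.

Apply (F4) to the centered increments with $q=60n$. This gives
$$\Big\|\max_{k\le k^*}\|D_k\|\Big\|_{L^q}\le1+Cq^2K^{1/q}\Delta+C\sqrt{qnK\alpha}\le C\sqrt\kappa\,n^{3/2}.$$

Set $\rho=C\sqrt\kappa\,n^{3/2}$ with a larger constant, and $T=4(K+1)\alpha$. Let $\Omega$ be the event that
$$\max_{k\le k^*}\|D_k\|\le\rho/2,\qquad\max_{k\le K}\tau_k\le130n\alpha,\qquad T_{K+1}\le T .$$
Markov's inequality and (5) give $\mathbf P(\Omega^c)\le3e^{-60n}$.

*Step 4: change of measure.* Let $\tilde Y$ solve the equation in (F5), with $v_t$ replaced by zero whenever $\|v_t\|>\rho$ or $t>T_{k^*+1}$. On $\Omega\cap G_k$, the bound (7) gives $\|v_t\|\le\|Y_t-X_l\|\le\rho$ on every interval $[T_l,T_{l+1}]$ with $l\le k$. So $\tilde Y=Y$ up to time $T_{k+1}$. Provided $L\ge4\rho$, we get $\chi(h,\tilde Y_t)>L/4$ throughout $[T_k,T_{k+1}]$.

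Take $\Lambda=\rho^2T/2+70n\le C\kappa^2n^4$. Choose $C_1$ so that $L/4$ exceeds both $\rho$ and the threshold in (9). Since $G_k$ is independent of $\tau_k$, (F5) and (9) give
$$\alpha\mathbf P(G_k)=\mathbf E[\tau_k1_{G_k}]\le\mathbf E[\tau_k1_{\Omega^c}]+\int_0^T\mathbf P\big(\chi(h,\tilde Y_t)>L/4\big)dt\le\sqrt6\,\alpha e^{-30n}+\sqrt5\,Te^{-35n}.$$
Thus $\mathbf P(G_k)\le4e^{-30n}$. Sum (12) over $k\le K\le e^{2n}$ and $i\le d\le e^n$. The remaining case $\zeta=0$ has probability at most $5de^{-\Lambda}$, by (9) with $t=0$ and $h=r_i$. ∎

We record a consequence. Let $N=N_j$ with $j\le n$. By (2), $\|a_N\|\le\Delta(\|\theta_0\|+\Delta N_n+\sqrt{2\kappa d})$, whose $L^4$ norm is at most $Cn\kappa d/c_0\le e^{3n/2}$. Cauchy–Schwarz and Lemma 2 give
$$\mathbf E_A\big[(d+\|a_N\|^2)1\{\zeta\le N\}\big]\le e^{-5n}\le\Delta^4 .$$
Together with (8), this yields
$$\mathbf E_A\|a_N-b_N\|^2\le3\Delta^4,\qquad\mathbf E_A\sum_i(1+a_{N,i}^2)\,1\{|a_{N,i}|>a_*/2\}\le\Delta^4.\tag{13}$$
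The constants in (13) do not depend on $c_0$ or $C_1$.

### B.5 Information about the Rotation

Define
$$J_j=\mathbf E_A\,\mathrm{KL}\big(\mathrm{Law}(\theta^{(j)}\mid A,R)\,\big\|\,\pi\big),\qquad\eta_j=\kappa8^{-j}+\kappa\Delta^2+\ell/d .$$

**Lemma 3.** $J_j\le Cd\,\eta_j$ *for* $0\le j\le n$.

*Proof.* By (3), $J_0\le4\kappa d+\ell$. Each $J_j$ is finite, because $(R,\theta^{(j)})$ has a bounded density and finite second moments.

Fix $j\ge1$, condition on $A$ and $R$, and use the coordinates $y=R^\top\theta$. The energy becomes $V(y)=U(Ry)$, and we still write $\pi$ for $e^{-V}$. Let $\mu$ be the density of $X=R^\top\theta^{(j)}$, and let $\mu^-$ be the density of $R^\top\theta^{(j-1)}$. Below, $\mathbf E$ also averages over $R$ given $A$.

Put $a(y)=\frac\Delta2\nabla V(y)$, and let $\bar a_i$ be $a_i$ clipped to $[-a_*,a_*]$. Let $b(y)$ be the conditional mean of $b_{N_j}$ given $X=y$.

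For an edge from $y$ to $y'=y+\Delta e_i$, let $\delta=V(y')-V(y)$, and let $\bar\delta$ be $\delta$ clipped to $[-2a_*,2a_*]$. By smoothness, at either endpoint $x$,
$$|\bar\delta-2\bar a_i(x)|\le\Delta^2/2,\qquad|\delta-\bar\delta|\le2|a_i(x)|\,1\{|a_i(x)|>a_*/2\}.\tag{14}$$
Set $F=e^{-\bar\delta/4}\sqrt{\mu(y)}$ and $F'=e^{\bar\delta/4}\sqrt{\mu(y')}$, and define
$$\mathcal D=\mathbf E\sum_i\int(F'-F)^2dy,\qquad\mathcal R=d\Delta^4+\mathbf E\sum_i\bar a_i(X)^4 .$$

*Step 1: entropy dissipation.* We claim that
$$\mathcal D\le C\mathcal R+4dp\,J_{j-1}.\tag{15}$$

Let $P$ be the kernel that moves $y$ to $y\pm\Delta e_i$ with probability $(1\mp b_i(y))/(2d)$. The geometric law is memoryless, so $\mu=p\mu^-+(1-p)\mu P$. Integrate $\varphi=\log(\mu/\pi)$ against this identity. All terms are integrable, since $\mu^-$ and $\mu P$ are bounded by multiples of $\mu$. Using $\int\varphi\,d\mu^-\le\mathrm{KL}(\mu^-\|\pi)$ and $\int\varphi\,d\mu\ge0$, we get
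$$-(1-p)\int(P\varphi-\varphi)\,d\mu\le p\,\mathrm{KL}(\mu^-\|\pi).\tag{16}$$

We expand $2d\int(P\varphi-\varphi)d\mu$ edge by edge. Along an edge, $\varphi(y')-\varphi(y)=2\log(F'/F)+(\delta-\bar\delta)$. By (13) and (14), the terms $\delta-\bar\delta$ contribute at most $C\Delta^4$ on average.

The forward and backward moves have weights $(1+\xi)F^2$ and $(1+\xi')F'^2$, where
$$1+\xi=(1-b_i(y))e^{\bar\delta/2},\qquad1+\xi'=(1+b_i(y'))e^{-\bar\delta/2}.$$
Terms with zero weight are read as zero. Since $\log t\le t-1$, the remaining contribution of the edge is at most
$$2(1+\xi)F(F'-F)+2(1+\xi')F'(F-F')\le-(F'-F)^2+2\xi^2F^2+2\xi'^2F'^2 .$$

By (14), $|\xi|\le C(|b_i-\bar a_i|+\bar a_i^2+\Delta^2)$ at $y$, and the same holds for $\xi'$ at $y'$. Jensen's inequality and (13) give $\mathbf E\|b(X)-\bar a(X)\|^2\le C\Delta^4$. Hence $2d\,\mathbf E\int(P\varphi-\varphi)d\mu\le-\mathcal D+C\mathcal R$. With (16), this proves (15).

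*Step 2: an approximate log-Sobolev inequality on the grid.* We claim that
$$J_j\le\ell+\frac{C\kappa}{\Delta^2}(\mathcal D+\mathcal R).\tag{17}$$

For a point $x$ and a coordinate $i$, write
$$f_0=\sqrt{\mu(x)},\qquad f_\pm=\sqrt{\mu(x\pm\Delta e_i)},\qquad g_\pm=f_\pm-(1\mp\bar a_i(x))f_0 .$$
By (14), $|g_\pm|\le C|F'-F|+C(\bar a_i^2+\Delta^2)f_0$ on the corresponding edge. Using also $\bar a_i^2\le\Delta^2+\bar a_i^4/\Delta^2$, we obtain
$$\mathbf E\sum_{i,\pm}\int g_\pm^2\,dx\le C(\mathcal D+\mathcal R),\qquad\mathcal H:=\mathbf E\sum_i\int(f_+-f_0)^2dx\le\frac C{\Delta^2}(\mathcal D+\mathcal R).\tag{18}$$

Let $u=X\bmod\Delta$, which equals $R^\top\theta_0\bmod\Delta$. Let $\mu_u$ be the mass function of $X$ given $u$; it is $\mu$ normalized on the coset $u+\Delta\mathbb Z^d$. By (3), the law of $(R,u)$ given $A$ has density at most $e^{\ell+d\Delta^2}$ relative to Haar $\otimes$ uniform. The chain rule gives
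$$J_j\le\ell+d\Delta^2+\mathbf E\big[\log(\Delta^{-d}\mu_u(X))+V(X)\big].\tag{19}$$

We now smooth $X$. Let $\Psi$ be the density of a sum of three independent uniform variables on $[-\frac12,\frac12]$. For $|t|\le\frac12$ and $t_\pm=\frac12\pm t$, we have $\Psi(t\mp1)=\frac12t_\pm^2$ and $\Psi(t)=\frac34-t^2\ge\frac12$. These three values sum to one.

Let $\tilde X=X+\Delta\Xi$, where $\Xi$ has independent coordinates with density $\Psi$. Let $\tilde\mu_u$ be the density of $\tilde X$ given $u$. Then $\Delta^d\tilde\mu_u(y)$ is the mean of $\mu_u$ under the product probability measure $Q_y(x)=\prod_i\Psi((y_i-x_i)/\Delta)$ on the coset. Consequently
$$\mathbf E\log\frac{\mu_u(X)}{\Delta^d\tilde\mu_u(\tilde X)}=\mathbf E\,\Delta^{-d}\int\mathrm{Ent}_{Q_y}(\mu_u)\,dy\le8\mathcal H .$$
The last step tensorizes the entropy and applies $\mathrm{Ent}(f^2)\le2(\max f-\min f)^2$, for $f\ge0$, to each three-point factor. That bound follows from $t^2\log t^2-t^2+1\le2(1-t)^2$ on $[0,1]$, with $t=f/\max f$.

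Since $\Xi$ is centered, smoothness gives $\mathbf EV(X)\le\mathbf EV(\tilde X)+d\Delta^2/8$. Apply (A2) to $\tilde\mu_u$ and substitute in (19):
$$J_j\le\ell+2d\Delta^2+8\mathcal H+\frac\kappa2\,\mathcal I,\qquad\mathcal I=\mathbf E\big\|\nabla\log\tilde\mu_u(\tilde X)+\nabla V(\tilde X)\big\|^2.\tag{20}$$

It remains to bound $\mathcal I$. Let $S_i$ be the logarithmic derivative, at $\tilde X_i$, of the density of $\tilde X_i$ given $u$ and $(X_l)_{l\ne i}$. Then $\partial_i\log\tilde\mu_u(\tilde X)$ is the conditional mean of $S_i$ given $(u,\tilde X)$.

Let $X^{[i]}$ be $X$ with its $i$th coordinate replaced by the grid value nearest to $\tilde X_i$. Then $|\bar a_i(X^{[i]})-\bar a_i(X)|\le\Delta^2/2$, and $\mathbf E\|a(\tilde X)-a(X)\|^2\le d\Delta^4$. With Jensen's inequality and (13), these give
$$\Delta^2\mathcal I\le C\sum_i\mathbf E\big(\Delta S_i+2\bar a_i(X^{[i]})\big)^2+Cd\Delta^4 .$$
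The $i$th expectation equals
$$\mathbf E\int dx\int_{-1/2}^{1/2}\frac{(q'(t)+2\bar a_i(x)q(t))^2}{q(t)}\,dt,\qquad q(t)=f_0^2+\sum_\pm\tfrac12t_\pm^2(f_\pm^2-f_0^2).$$

By the definition of $g_\pm$,
$$f_\pm^2-f_0^2=\mp2\bar a_if_0^2+O\big(\bar a_i^2f_0^2+|g_\pm|(f_0+f_\pm)\big).$$
We have $q'=\sum_\pm\pm t_\pm(f_\pm^2-f_0^2)$ and $t_++t_-=1$. So the first-order terms cancel in $q'+2\bar a_iq$, leaving
$$|q'+2\bar a_iq|\le C\sum_\pm t_\pm\big(\bar a_i^2f_0^2+|g_\pm|(f_0+f_\pm)\big)\le C\sqrt q\,\big(\bar a_i^2f_0+|g_+|+|g_-|\big).$$
Here we used $f_0^2\le2q$ and $t_\pm^2f_\pm^2\le2q$. By (18), $\Delta^2\mathcal I\le C(\mathcal D+\mathcal R)$. Now (17) follows from (20).

*Step 3: closing the estimate.* Given $R$, couple $X$ optimally with $X^*\sim\pi$. The quantity $\bar a_i^2$ is a $2a_*$-Lipschitz function of $a_i$. By (2) and (F1),
$$\mathbf E\sum_i\bar a_i(X)^4\le2\,\mathbf E\sum_ia_i(X^*)^4+2a_*^2\Delta^2\,\mathbf E\|X-X^*\|^2\le d\Delta^4+4\kappa a_*^2\Delta^2J_j .$$
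Combine this with (15), (17) and $p=c_0\Delta^2/(\kappa d)$:
$$J_j\le\ell+C\kappa d\Delta^2+Cc_0J_{j-1}+C(\kappa a_*)^2J_j .$$
For $c_0$ and $\kappa a_*$ small enough, $J_j\le J_{j-1}/8+C(\kappa d\Delta^2+\ell)$. Iterating proves the lemma. ∎

### B.6 The Wasserstein Bound

**Lemma 4.** *For $Y$ as in (F5),*
$$\mathrm{KL}(Y_t\|\pi)\le2e^{-2t/\kappa}\,\mathrm{KL}(Y_0\|\pi)+\tfrac12\mathbf E\int_0^t\|v_s\|^2ds .$$

*Proof.* Let $f$ be bounded and $q=1+e^{2t/\kappa}$. Use the variational formula twice, first with (F5) and then with hypercontractivity:
$$\tfrac12\mathbf Ef(Y_t)-\tfrac14\mathbf E\int_0^t\|v_s\|^2ds\le\mathbf E\log P_te^{f/2}(Y_0)\le\tfrac1q\mathrm{KL}(Y_0\|\pi)+\tfrac12\log\mathbf E_\pi e^f .$$
Rearrange and take the supremum over $f$. ∎

*Proof of Theorem 2.* Let $\mu_j=\mathrm{Law}(\theta^{(j)}\mid A)$. We construct pairs $(X^j,Y^j)$ with $X^j\sim\mu_j$, and track
$$E_j=\mathbf E\|X^j-Y^j\|^2,\qquad H_j=\mathrm{KL}(Y^j\|\pi).$$
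Start with $Y^0=X^0$, so that $E_0=0$ and $H_0\le4\kappa d+\ell$.

*Step 1: averaging out the rotation.* Fix $1\le j\le n$. Let $\nu_x$ be the law of $w_{N_j}$ given $A$ and $\theta^{(j)}=x$. Let $\bar P$ be the kernel with these direction laws. Memorylessness gives $\mu_j=p\mu_{j-1}+(1-p)\mu_j\bar P$, and iterating gives
$$\mu_j=\sum_{k\ge0}p(1-p)^k\mu_{j-1}\bar P^k.\tag{21}$$

Define
$$\Phi(x)=2d\,W_2^2(\nu_x,\mathrm{Unif})+2\alpha\|\nabla U(x)\|^2+\|\mathrm{err}(x)\|^2 .$$
We claim that $\int\Phi\,d\mu_j\le C\eta_j$.

- By (4), (13) and Jensen's inequality, the last term has mean at most $12\Delta^2$.
- By (2) and (F1), $\int\|\nabla U\|^2d\mu_j\le2d+4\kappa J_j$. By Lemma 3 and $\kappa\Delta^2\le1$, the middle term has mean at most $C\eta_j$. With (13), this also gives $\mathbf E_A\|b_{N_j}\|^2\le Cd\eta_j$.
- By the chain rule, the $\mu_j$-average of $\mathrm{KL}(\mathrm{Law}(R\mid A,\theta^{(j)}=x)\|\mathrm{Haar})$ is at most
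$$\mathrm{KL}\big(\mathrm{Law}(R,\theta^{(j)}\mid A)\,\big\|\,\mathrm{Haar}\otimes\pi\big)\le\ell+J_j\le Cd\eta_j .$$
Lemma 1 now bounds the mean of the first term by $C\eta_j$.

*Step 2: running to an exponential time.* Apply B.3 to $\bar P$ with $\beta=1$, starting from $(X^{j-1},Y^{j-1})$. Choose $\lambda$ so that $\mathbf Ee^{-\lambda\tau_0}=1-p$. By (5), $p\le\lambda\alpha\le2p$, that is, $2c_0\le\lambda\kappa\le4c_0$.

Let $S$ be an independent exponential time of rate $\lambda$, and define $N$ by $T_N\le S<T_{N+1}$. Then $\mathbf P(N=k)=p(1-p)^k$, and $N$ is independent of the chain $(X_k)$. By (21), $X_N\sim\mu_j$. We set $(X^j,Y^j)=(X_N,Y_S)$.

By (6), the conditional mean of $D_{k+1}$ given the past is $(1-\alpha)D_k+\alpha\,\mathrm{err}(X_k)$. Its total conditional variance is at most $\Delta^2W_2^2(\nu_{X_k},\mathrm{Unif})+\alpha^2\|\nabla U(X_k)-D_k\|^2$. By convexity of the squared norm and $\alpha\le1/4$,
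$$\mathbf E[\|D_{k+1}\|^2\mid\text{past}]\le(1-\alpha/2)\|D_k\|^2+\alpha\Phi(X_k).$$

Put $u_k=\mathbf E[\|D_k\|^21\{N\ge k\}]$. Then $u_{k+1}\le(1-\alpha/2)u_k+\alpha(1-p)^k\mathbf E\Phi(X_k)$. Given the past up to $T_k$ and $N\ge k$, the event $N=k$ has probability $p$. Summing and using (21),
$$\mathbf E\|D_N\|^2=p\sum_ku_k\le\frac{2p}\alpha E_{j-1}+2\int\Phi\,d\mu_j\le\frac{4c_0}\kappa E_{j-1}+C\eta_j .$$

By memorylessness, $S-T_N$ is independent of $(X_N,D_N)$. Its second moment is at most $\lambda\mathbf E\tau_0^3/(3p)\le4\alpha^2$. So (7) gives
$$E_j+\mathbf E\|v_S\|^2\le C\Big(\frac{c_0}\kappa E_{j-1}+\eta_j\Big).$$

Next, average Lemma 4 over $S$, using convexity of KL. We have $2\,\mathbf Ee^{-2S/\kappa}\le\lambda\kappa$ and $\mathbf E\int_0^S\|v_t\|^2dt=\lambda^{-1}\mathbf E\|v_S\|^2$. Hence
$$H_j\le4c_0H_{j-1}+CE_{j-1}+\frac{C\kappa}{c_0}\eta_j .$$

*Step 3: iterating.* Fix $c_0$ small enough for Lemma 3 and for the recursions
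$$E_j\le E_{j-1}/16+C\eta_j,\qquad H_j\le H_{j-1}/16+CE_{j-1}+C\kappa\eta_j .$$
Since $\eta_{j-1}\le8\eta_j$, induction gives $E_n\le C\eta_n$ and $H_n\le16^{-n}H_0+C\kappa\eta_n$.

Because $e^{-n}\le\Delta^2/(\kappa d)$, both $16^{-n}H_0$ and $\eta_n$ are at most $C(\kappa\Delta^2+\ell/d)$. Finally, (F1) gives
$$W_2^2(\mu_n,\pi)\le2E_n+4\kappa H_n\le C\kappa^3\Delta^2+C\kappa^2\ell/d .$$
Undoing the rescaling gives (1). Taking $A$ to be the whole space gives the first bound. ∎

## C Proof of Theorem 3

Let $\rho=\Delta\sqrt d/20$, and draw $x_0\sim\mathcal N(0,I/2)$ independently of the grid. By the second bound in (3), the ball of radius $\rho$ around $x_0$ meets the grid with probability at most $(2/\Delta)^d(\Delta/4)^d\le1/8$. Also $\mathbf P(\|x_0\|^2\le d)\ge1/2$. So there is a fixed $x_0$ with $\|x_0\|^2\le d$ whose ball misses the random grid with probability at least $3/4$.

Let $\phi$ be a smooth function equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Define
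$$U^\pm(x)=\tfrac12\|x-x_0\|^2\mp c\rho\,\langle e_1,x-x_0\rangle\,\phi\big(\|x-x_0\|^2/\rho^2\big).$$
For small $c$, the second term has Hessian norm at most $1/2$ and gradient norm at most $\rho$. Since $\mathbf E_\pi\nabla U^\pm=0$, the posterior mean lies within $\rho$ of $x_0$. Thus $U^\pm\in\mathcal U$.

The minimizers are $x_0\pm c\rho e_1$. Whenever the ball misses the grid, the two energies give the algorithm identical inputs. The two expected errors therefore sum to at least $\frac34\cdot2c\rho$, and one of them is at least $\frac34c\rho$. ∎
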